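\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{rk}{Remark}
\newtheorem{Claim}{Claim}

\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\cA{{\mathcal A}}
\def\cH{{\mathcal H}}
\def\cR{{\mathcal R}}
\newcommand{\br}[1]{\langle #1\rangle}

\numberwithin{equation}{section}

\begin{document}

\title[Nonresonance on the potential alone]{Nonresonance on the Potential Alone:\\ A Solution of Dolph's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet problem for $-\Delta u=f(x,u)$ in a bounded domain of $\R^N$, where $f$ has linear growth and its potential $F$ is such that $2F(x,s)/s^2$ stays asymptotically inside a spectral gap $(\lambda_k,\lambda_{k+1})$. The question whether this suffices for solvability goes back to Dolph's work of 1949. We prove that it does if and only if $N=1$ or $k=1$. In all other cases there are counterexamples with a smooth convex domain and a smooth $f$ which is increasing and Lipschitz in $s$.
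\end{abstract}

\maketitle

The saddle point theorem \cite{Rab} asks two things of a functional: a certain geometry, and the Palais-Smale condition (PS). For a semilinear elliptic equation, the geometry depends only on the potential, whereas (PS) is usually obtained from hypotheses on the nonlinearity itself. Dolph \cite{Dolph} tried to work with the potential alone, and the critical point theorems without compactness of Jabri and Moussaoui \cite{JM} and of Jabri \cite{J} continue his attempt. They replace (PS) by a kind of concavity along a subspace. In this paper we determine when no replacement is needed.

Let $\Omega\subset\R^N$ be a bounded domain, and let $\lambda_1<\lambda_2\le\lambda_3\le\cdots$ be its Dirichlet eigenvalues, counted with multiplicity. We look for weak solutions of
$$
(\mathcal P)\qquad -\Delta u=f(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
$$
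where $f$ is a Carath\'eodory function with potential $F(x,s)=\int_0^sf(x,t)\,dt$. Our hypotheses are
$$
\textup{(G)}\qquad |f(x,s)|\le a(x)+b|s|,\qquad a\in L^2(\Omega),\ b\ge0,
$$
and, with limits uniform in $x$,
$$
\textup{(D$_k$)}\qquad \lambda_k<\mu\le\liminf_{|s|\to\infty}\frac{2F(x,s)}{s^2}\le\limsup_{|s|\to\infty}\frac{2F(x,s)}{s^2}\le\nu<\lambda_{k+1}.
$$
The constant $b$ is arbitrary, so $f(x,s)/s$ may cross any finite number of eigenvalues infinitely often.

\begin{thm}\label{main}
\textup{(i)} If $N=1$ or $k=1$, then $(\mathcal P)$ has a solution whenever \textup{(G)} and \textup{(D$_k$)} hold.

\textup{(ii)} Let $N\ge2$, $k\ge2$ and $0<\delta<1/2$. There are a smooth bounded convex domain $\Omega\subset\R^N$ with $\lambda_k<\lambda_{k+1}$ and a function $f\in C^\infty(\overline\Omega\times\R)$ such that, with $\lambda=(\lambda_k+\lambda_{k+1})/2$,
$$
|\partial_sf-\lambda|\le\delta\lambda,\qquad
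\limsup_{|s|\to\infty}\,\sup_{x\in\Omega}\Big|\frac{2F(x,s)}{s^2}-\lambda\Big|\le\delta(\lambda_{k+1}-\lambda_k),
$$
and $(\mathcal P)$ has no solution.
\end{thm}

The function in (ii) satisfies (G) and (D$_k$). So these two conditions imply solvability exactly when $\min(N,k)=1$.

The three cases need different methods. For $k=1$, we make the mountain pass paths monotone, and this produces a bounded Palais-Smale sequence. For $N=1$, we free one boundary condition and deform slowly in the direction of its Lagrange multiplier. For (ii), we build a saddle in the plane which has no critical point, and we transplant it into $(\mathcal P)$ near a double eigenvalue.

Section~1 reviews earlier work and Section~2 collects the tools. Part (i) is proved in Sections~3 and~4, and part (ii) in Sections~5 and~6.

\section{The Origins of the Problem}

Under (G), the solutions of $(\mathcal P)$ are the critical points of
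$$
\Phi(u)=\frac12\int_\Omega|\nabla u|^2\,dx-\int_\Omega F(x,u)\,dx
$$
in $E=H^1_0(\Omega)$. Hammerstein \cite{Ham} saw that below $\lambda_1$ a condition on $F$ is enough, since $\Phi$ can then be minimized.

For a gap, write $E=V\oplus W$, where $V$ is spanned by the first $k$ eigenfunctions and $W=V^\perp$. Dolph \cite{Dolph} proved existence when $f(x,s)/s$ satisfies the inequalities of (D$_k$). He also treated (D$_k$) itself, but had to assume that $\Phi$ has at most one maximum on each affine space $w+V$. By \emph{Dolph's problem} we mean the question whether (D$_k$) suffices without such an assumption; see \cite[Section~1]{J} and the discussion in \cite{CO}.

Later work followed mainly two lines. The first keeps a structural hypothesis which permits a reduction or a duality argument. It includes the papers of Thews \cite{Thews} and of Mawhin and Willem \cite{MW}, as well as \cite{JM,J}. The second supplements the condition on $F$ by asymptotic conditions on $f(x,s)/s$, typically that this ratio stays in $[\lambda_k,\lambda_{k+1}]$. It includes the papers of Costa and Oliveira \cite{CO} and of Del Santo and Omari \cite{DSO}. For ordinary differential equations of the special form $u''+g(u)=h(x)$, there are results involving only the potential, such as Fonda's theorem on the periodic problem \cite{Fonda}. Finally, Struwe's monotonicity trick \cite{Struwe,Jeanjean} dispenses with a priori bounds, but gives solutions only for almost every value of a parameter.

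To our knowledge, neither case of Theorem~\ref{main}(i) was known for general $f(x,s)$, and no counterexample was known.

\section{Some Elements of Critical Point Theory and Plane Waves}

We write $\|u\|=\|\nabla u\|_2$ and $\br y=(1+|y|^2)^{1/2}$. Under (G), the functional $\Phi$ is $C^1$ and weakly sequentially lower semi-continuous, and each \emph{bounded} Palais-Smale sequence has a convergent subsequence. After moving $\mu$ and $\nu$ slightly inside the gap, (G) and (D$_k$) give $d\in L^1(\Omega)$ such that
\begin{equation}\label{pinch}
\tfrac12\mu s^2-d(x)\le F(x,s)\le\tfrac12\nu s^2+d(x).
\end{equation}
We need the following case of \cite[Theorem 2.8]{Willem}.

\begin{thm}[Minimax principle]\label{minimax}
Let $A^-$ and $A^+$ be nonempty subsets of $\{\Phi\le m\}$, and suppose that $c=\inf_\sigma\max_\sigma\Phi>m$, where $\sigma$ runs over the paths from $A^-$ to $A^+$. If $\sigma_j$ are such paths and $\max_{\sigma_j}\Phi\to c$, then there are $w_j\in E$ with
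$$
\Phi(w_j)\to c,\qquad \Phi'(w_j)\to0,\qquad \operatorname{dist}(w_j,\sigma_j)\to0.
$$
\end{thm}

We shall also use the classical idea of decomposing a function on $\R^2$ into plane waves \cite{John}. Put $e_\theta=(\cos\theta,\sin\theta)$ and
$$
\cR P(y)=\int_0^{2\pi}P(\theta,y\cdot e_\theta)\,d\theta .
$$
For $\operatorname{Re}z>0$ and $m\in\mathbb Z$, Cauchy's beta integral \cite[5.12.5]{NIST} gives
\begin{equation}\label{cauchy}
\begin{gathered}
\cR(e^{im\theta}s_+^z)=\kappa_m(z)\,|y|^ze^{im\arg y},\\
\kappa_m(z)=\frac{2^{-z}\pi\,\Gamma(z+1)}{\Gamma(1+\frac{z+m}2)\,\Gamma(1+\frac{z-m}2)} .
\end{gathered}
\end{equation}
Take $z=2+i\omega$ with $\omega$ real and $|\omega|\ge1$, and put $\zeta=(m+i\omega)/2$. The denominator has modulus
$$
|\Gamma(2+\zeta)\Gamma(2-\zeta)|=\Big|\frac{\pi\zeta(1-\zeta^2)}{\sin\pi\zeta}\Big|\le C(|m|+|\omega|)^3e^{-\pi|\omega|/2}.
$$
Stirling's formula gives $|\Gamma(3+i\omega)|\ge C^{-1}|\omega|^{5/2}e^{-\pi|\omega|/2}$. Hence
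\begin{equation}\label{kappa}
|\kappa_m(2+i\omega)|^{-1}\le C|\omega|^{-5/2}(|m|+|\omega|)^3 .
\end{equation}

\section{Monotone Paths and the First Gap}

Assume (G) and (D$_1$). Let $\varphi_1>0$ be the first eigenfunction, with $\|\varphi_1\|_2=1$. Put $\ell(u)=\int_\Omega u\varphi_1$, so that $W=\ker\ell$. The functional has the following properties.

\smallskip\noindent
(a) $\Phi(u\vee v)+\Phi(u\wedge v)=\Phi(u)+\Phi(v)$, where $\vee$ and $\wedge$ are the pointwise maximum and minimum.\\
(b) $\|u\|^2\le C\big(1+\Phi(u)^++\ell(u)^2\big)$.\\
(c) $\Phi(T\varphi_1+v)\to-\infty$ as $|T|\to\infty$, uniformly for $v$ in bounded subsets of $E$.\\
(d) If $\|u\|,\|v\|\le R$, then $\Phi\le\max\{\Phi(u),\Phi(v)\}+C_R\|u-v\|_2$ on the segment from $u$ to $v$.

\smallskip\noindent
Indeed, (a) holds because $\Phi$ is local, and (b) and (c) follow from \eqref{pinch}. For (d), the Dirichlet integral is convex and $\int F(x,u)$ is Lipschitz on bounded subsets of $L^2$.

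Fix $m<\inf_W\Phi$ and put $A^\pm=\{u;\ \Phi(u)\le m,\ \pm\ell(u)\ge0\}$. Every path from $A^-$ to $A^+$ meets $W$. So the value $c$ of Theorem~\ref{minimax} satisfies $c\ge\inf_W\Phi>m$.

\begin{thm}\label{first}
Under \textup{(G)} and \textup{(D$_1$)}, $c$ is a critical value of $\Phi$.
\end{thm}

We first choose good paths. The exchange argument below is adapted from the proof by Bienstock and Seymour of monotonicity in graph searching \cite{BS}. The idea that monotone families keep a minimax sequence from escaping to infinity appears in the work of Chambers and Liokumovich on minimal hypersurfaces \cite{CL}.

\begin{lem}\label{paths}
For every $\eps>0$ there are a path $\sigma$ from $A^-$ to $A^+$ with $\max_\sigma\Phi\le c+\eps$, and a point $z\in\sigma\cap W$, such that for every $u\in\sigma$:\\
\textup{(1)} $u\ge z$ or $u\le z$;\\
\textup{(2)} there is no $v\le u$ with $\ell(v)\ge2$ and $(v+z)/2\in A^+$;\\
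\textup{(3)} there is no $v\ge u$ with $\ell(v)\le-2$ and $(v+z)/2\in A^-$.
\end{lem}

\begin{proof}
Take a polygonal path from $A^-$ to $A^+$ on which $\Phi\le c+\eps/2$, and let $L$ be its length in $L^2$. Let $0<\rho<1$. Call $u_0,\dots,u_n$ a \emph{chain of length $n$} if $u_0\in A^-$, $u_n\in A^+$ and, for all $i$,
$$
\Phi(u_i)\le c+\eps/2,\qquad \|(u_i-u_{i-1})^+\|_2\le\rho .
$$
Downward steps are not restricted. Let $n$ be the least length of a chain. Subdividing the polygonal path shows that $n\rho\le L+1$.

In a chain of length $n$ we have $\ell(u_i)-\ell(u_{i-1})\le\rho$ and $\ell(u_0)\le0\le\ell(u_n)$, so $|\ell(u_i)|\le L+1$. By (b), $\|u_i\|\le R$ with $R$ independent of $\rho$. These chains therefore form a weakly compact subset of $E^{n+1}$. Among those which minimize $\sum\Phi(u_i)$, choose one which minimizes $\sum\ell(u_i)$.

This chain is nondecreasing. Indeed, suppose that $u_{i-1}\le u_i$ fails. Replacing $u_i$ by $u_{i-1}\vee u_i$, or $u_{i-1}$ by $u_{i-1}\wedge u_i$, increases the positive part of no step. If $\Phi(u_{i-1}\vee u_i)<\Phi(u_i)$, the first replacement gives a chain with smaller $\sum\Phi$. Otherwise $\Phi(u_{i-1}\wedge u_i)\le\Phi(u_{i-1})$ by (a), and the second gives a chain with no larger $\sum\Phi$ and smaller $\sum\ell$. The endpoint conditions are preserved, because $u_n$ can only be raised and $u_0$ only lowered, without increase of $\Phi$. Both cases contradict our choice.

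Let $\sigma$ be the polygonal path through $u_0\le\dots\le u_n$, and let $z\in\sigma\cap W$. Then (1) holds. Since now $\|u_i-u_{i-1}\|_2\le\rho$, (d) gives $\max_\sigma\Phi\le c+\eps$ if $\rho$ is small.

Suppose that $v$ is as in (2). Then $v\le u_n$, so $\ell(u_n)\ge2$. It follows that $n\ge3$ and $\ell(u_{n-2})>0$, whence $z\le u_{n-2}$. Thus
$$
\tfrac12(v+z)-u_{n-2}\le\tfrac12(u_n-u_{n-2}),
$$
and the right side has $L^2$ norm at most $\rho$. So $u_0,\dots,u_{n-2},(v+z)/2$ is a chain of length $n-1$, which is impossible. For (3), use $(v+z)/2,u_2,\dots,u_n$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{first}]
Take $\sigma_j$ and $z_j$ from Lemma~\ref{paths} with $\eps=1/j$. By (b), $(z_j)$ is bounded. Theorem~\ref{minimax} gives a Palais-Smale sequence $(w_j)$ at the level $c$ and points $u_j\in\sigma_j$ with $\|w_j-u_j\|\to0$. It suffices to show that $(w_j)$ is bounded.

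Suppose that $\|w_j\|\to\infty$ along a subsequence. We pass to further subsequences freely. By (1) and symmetry, we may assume that $u_j\ge z_j$. Then $w_j^-$ is bounded in $L^2$, and (b) gives $\|w_j\|\le C(1+\|w_j^+\|_2)$. Hence $w_j^+/\|w_j\|$ converges in $L^2$ to some $w\ge0$, $w\ne0$.

The operator $G=(-\Delta+b+1)^{-1}\colon E^*\to E$ preserves order, and $Gw>0$ a.e.\ by the strong maximum principle. We have
$$
w_j=G\big(f(\cdot,w_j)+(b+1)w_j\big)+G\Phi'(w_j),
$$
while $f(x,s)+(b+1)s\ge s^+-a(x)-(2b+1)s^-$. Consequently
\begin{equation}\label{lower}
u_j\ge Gw_j^+-r_j,\qquad\text{with $(r_j)$ bounded in $E$.}
\end{equation}
We may assume that, almost everywhere, $r_j$ converges to a finite limit, $w_j-u_j\to0$ and $Gw_j^+/\|w_j\|\to Gw$. Then $w_j\to+\infty$ a.e.

For $T>0$, put
$$
v_j=G\big(w_j^+\wedge T(\lambda_1+b+1)\varphi_1\big)-r_j .
$$
By \eqref{lower}, $v_j\le u_j$. By dominated convergence, $v_j+r_j\to T\varphi_1$ in $E$. The bounds on $r_j$ and $z_j$ do not depend on $T$. So, by (c), if first $T$ and then $j$ are large, we get $\ell(v_j)\ge2$ and $(v_j+z_j)/2\in A^+$. This contradicts (2).
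\end{proof}

\section{The One-Dimensional Problem}

\begin{thm}\label{oned}
Let $N=1$ and $k\ge1$. Under \textup{(G)} and \textup{(D$_k$)}, $(\mathcal P)$ has a solution.
\end{thm}

\begin{proof}
We may take $\Omega=(0,1)$. Let $H=\{u\in H^1(0,1);\ u(0)=0\}$, with norm $\|u'\|_2$, and define $\Phi$ on $H$ by the same formula.

\begin{Claim}\label{shoot}
For each $y\in\R$, there is $u\in H$ with $-u''=f(x,u)$ and $|u(1)-y|\le1$.
\end{Claim}

Consider $\cA(u,v)=\Phi(u)-v\,(u(1)-y)$ on $H\times\R$. For $M>0$, this space is the direct sum of
\begin{align*}
V'&=\{(w+tx,Mt);\ w\in V,\ t\in\R\},\\
W'&=\{(w+tx,-Mt);\ w\in W,\ t\in\R\}.
\end{align*}
The term $-vu(1)$ equals $-Mt^2$ on $V'$ and $Mt^2$ on $W'$. So, by \eqref{pinch}, we can fix $M$ so large that $\cA\to-\infty$ at infinity in $V'$ and $m=\inf_{W'}\cA>-\infty$. Let $B$ be a closed ball about $0$ in $V'$ with $\cA<m$ on $\partial B$. Put
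$$
T=\max_B\cA-m+1,\qquad R=T+\max_B|v| .
$$
We assert that for every $j\ge1$ there is $(u_j,v_j)$ with
\begin{equation}\label{aniso}
|v_j|\le R,\qquad j\,\|\partial_u\cA(u_j,v_j)\|+|\partial_v\cA(u_j,v_j)|\le1 .
\end{equation}
If not, at each point of the slab $\{|v|\le R\}$ some vector $Z$ of the convex set $\{\|Z_u\|\le j,\ |Z_v|\le1\}$ satisfies $\cA'Z<-1$. A partition of unity gives a locally Lipschitz field $Z$ with values in this set, such that $\cA'Z\le0$ everywhere and $\cA'Z\le-1$ on the slab. Let $\eta_t$ be its flow. Then $\eta_t(\partial B)$ misses $W'$ for $t\ge0$. Since $|Z_v|\le1$, the set $\eta_t(B)$ stays in the slab up to time $T$. So $\cA<m$ on $\eta_T(B)$, which therefore misses $W'$ too. After projection onto $V'$ along $W'$, this contradicts the homotopy invariance of the Brouwer degree.

By \eqref{aniso}, we have $|u_j(1)-y|\le1$ and
$$
u_j'(x)=v_j+\int_x^1f(t,u_j(t))\,dt+g_j(x),\qquad\|g_j\|_2\le1/j .
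$$
Hence $|u_j(x)|\le C+b\int_x^1|u_j|$. By Gronwall's lemma, $(u_j)$ is bounded in $L^\infty$, and then in $H$. The uniform limit of a suitable subsequence satisfies Claim~\ref{shoot}.

Taking $y=\pm2$, we obtain solutions $u_\pm\in H$ with $u_-(1)<0<u_+(1)$. The Cauchy problem may lack uniqueness, so we conclude as in Kneser's connectedness theorem (cf.\ \cite[Chapter~II]{Hartman}), using Tonelli's delayed approximations. Extend functions by $0$ to $x<0$, and put
$$
K_\eps u(x)=u(x)+\int_0^x(x-t)f(t,u(t-\eps))\,dt .
$$
For $\eps>0$ and $0\le\theta\le1$, the equation
$$
K_\eps u=(1-\theta)K_\eps u_-+\theta K_\eps u_+
$$
is solved uniquely in steps of length $\eps$. Its solution depends continuously on $\theta$ and goes from $u_-$ to $u_+$. So, for some $\theta$, it is a function $u_\eps$ with $u_\eps(1)=0$. By Gronwall's lemma, the $u_\eps$ are bounded in $C^1$. Since $K_\eps u_\pm\to u_\pm'(0)x$ as $\eps\to0$, a uniform limit point $u$ of $(u_\eps)$ satisfies $u(1)=0$ and $K_0u=\xi x$ for some $\xi\in\R$. It solves $(\mathcal P)$.
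\end{proof}

\section{A Saddle Without Critical Points}

We now construct a function $\Psi$ on $\R^2$ which has no critical point and differs from $y_1y_2$ by a superposition of small plane waves. As in Broughton's polynomial $x(xy-1)$ \cite{Br}, the saddle point has escaped to infinity. Here it escapes along a rapidly oscillating curve, which is what allows the plane waves to be small.

\begin{lem}\label{profile}
There are smooth functions $S(t)$ and $h(X,Y)$, the second $2\pi$-periodic in $X$, such that:\\
\textup{(1)} $S(t)=t^3$ near $0$, $S(t)=t$ for $|t|\ge1/4$, and $S'(t)>0$ for $t\ne0$;\\
\textup{(2)} $\partial_Yh>0$, $h=Y-\cos X$ where $|Y-\cos X|\le1/4$, and $h=Y$ for large $|Y|$;\\
\textup{(3)} $\psi=S(h)-Y$ has mean zero in $X$ for every $Y$.
\end{lem}

\begin{proof}
Fix a smooth function $m(X,Y)$, periodic and of mean $1$ in $X$, which vanishes where $|Y-\cos X|\le1/4$. Fix $\chi_0\in C_c^\infty(\R;[0,1])$ with $\chi_0=1$ on $[-2,2]$ and $|\chi_0'|\le1/2$. For $0<\rho<1/4$, take $S$ as in (1), with $S'\le2$ and $S(t)=t$ for $|t|\ge\rho$.

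Put $H^0=S(Y-\chi_0(Y)\cos X)$. The mean of $H^0-Y$ in $X$ is
$$
D(Y)=\frac1{2\pi}\int_0^{2\pi}(S-\mathrm{id})(Y-\cos X)\,dX .
$$
This function is supported in $[-2,2]$. It tends to $0$ in $C^1$ as $\rho\to0$, because the measure of $\{X\in[0,2\pi];\ |Y-\cos X|<\rho\}$ tends to $0$ uniformly in $Y$. Put $H=H^0-Dm$. On the support of $m$ we have $\partial_YH^0\ge1/2$. So, for small $\rho$, $\partial_YH>0$ off the curve $Y=\cos X$. Then $h=S^{-1}(H)$ satisfies (2) and (3).
\end{proof}

Let $\tau\ge1$ be a parameter. Define
$$
\Theta(y)=\tau^{-1}y_1^2\,\psi(\tau\log y_1,\tau y_2/y_1)\quad\text{for }y_1>0,
$$
$\Theta(y)=0$ for $y_1\le0$, and $\Psi_\infty=y_1y_2+\Theta$. This function is smooth away from $0$, and
\begin{equation}\label{similar}
\Psi_\infty(\Lambda y)=\Lambda^2\Psi_\infty(y),\qquad\Lambda=e^{2\pi/\tau}.
\end{equation}
For $y_1>0$ it equals $\tau^{-1}y_1^2S(h)$. So its critical points in $\R^2\setminus\{0\}$ form the curve
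$$
\gamma(r)=\big(r,\ \tau^{-1}r\cos(\tau\log r)\big),\qquad r>0 .
$$
Both $\gamma(r)$ and $\gamma'(r)$ lie in the cone $\Sigma=\{|y_2|\le2y_1\}$.

We now remove these critical points. Let $\chi$ be smooth and nondecreasing, with $\chi(r)=0$ for $r\le1$ and $\chi(r)=1$ for $r\ge2$. Put $L(r)=1+\chi(r)(r-1)$. Define global coordinates $(r,t)$ on $\R^2$ by
$$
r=y_1,\qquad t=Y+\chi(r)\big(h(\tau\log r,Y)-Y\big),\qquad\text{where }Y=\frac{\tau y_2}{L(r)}
$$
(so $t=Y$ for $r\le1$). Set
\begin{equation}\label{Psi}
\Psi=\tau^{-1}rL(r)\big[t+\chi(r)(S(t)-t)\big]-\alpha(r)\,te^{-t^2}.
\end{equation}
Here $\alpha\ge0$ is a smooth function chosen as follows. It vanishes near $-\infty$ and satisfies $\alpha'<1/\tau$ on $(-\infty,0]$. It is nonincreasing on $[0,\infty)$, with $-\alpha'$ large on $[1,2]$, $\alpha(2)>4$, and $\alpha(r)=e^{-r^3}$ near $+\infty$.

The first term of \eqref{Psi} equals $\Psi_\infty$ outside a compact set, and the second is a Schwartz function of $y$.

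\begin{prop}\label{stable}
The function $\Psi$ has no critical point. Moreover, let $E_n\in C^\infty(\R^2)$ satisfy
\begin{gather}
\sup_{\R^2}\frac{|DE_n|}{\br y}\to0,\qquad\sup_\Sigma\,\br y|D^3E_n|\to0,\qquad\sup_\Sigma|D^4E_n|\le C,\label{E1}\\
DE_n(\gamma(r))=0,\quad D^2E_n(\gamma(r))=0\qquad\text{for }r\ge2 .\label{E2}
\end{gather}
Then $\Psi+E_n$ has no critical point for large $n$.
\end{prop}

\begin{proof}
For $t=0$, we have $\partial_t\Psi=\tau^{-1}rL(1-\chi)-\alpha<0$. For $t\ne0$,
$$
\frac{\partial_r\Psi}t=\frac{(rL)'}\tau\Big[1-\chi+\chi\frac{S(t)}t\Big]+\frac{rL\chi'}\tau\Big[\frac{S(t)}t-1\Big]-\alpha'e^{-t^2}.
$$
For $r\le0$ this is $1/\tau-\alpha'e^{-t^2}>0$. For $r\ge0$ the first term is positive and the third is nonnegative. The second is bounded and supported in $[1,2]\times[-1/4,1/4]$, where the third dominates it by the choice of $\alpha$. So $\Psi$ has no critical point.

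Suppose that $\Psi+E_n$ has a critical point $y_n$ for infinitely many $n$. By \eqref{E1}, $|y_n|\to\infty$ and $\nabla\Psi_\infty(y_n)=o(|y_n|)$. Rescale $y_n$ by a power of $\Lambda$ into the annulus $1\le|y|\le\Lambda$. By \eqref{similar}, all limit points lie on $\gamma$. So the coordinates $(r,t)$ of $y_n$ satisfy $r\to+\infty$ and $t\to0$. In this region,
$$
y=\gamma(r)+(0,rt/\tau),\qquad\Psi=\tau^{-1}r^2t^3-\alpha te^{-t^2},\qquad\alpha'=-3r^2\alpha .
$$
By \eqref{E2} and Taylor's formula,
$$
E_n=\text{const}+\frac{r^3}{2\tau^3}\int_0^t(t-t')^2\,(\partial_{y_2}^3E_n)\big(\gamma(r)+(0,rt'/\tau)\big)\,dt' .
$$
Hence \eqref{E1} gives $\partial_tE_n=o(1)r^2t^2$ and $\partial_rE_n=O(r^3|t|^3)$. The equation $\partial_t(\Psi+E_n)=0$ reads
$$
(3/\tau+o(1))\,r^2t^2=(1+o(1))\,\alpha .
$$
So $t\ne0$ and $r^2t^2=O(\alpha)$. But then
$$
t^{-1}\partial_r(\Psi+E_n)=2\tau^{-1}rt^2+3r^2\alpha e^{-t^2}+O(r\alpha)>0
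$$
for large $n$, a contradiction.
\end{proof}

\begin{prop}\label{waves}
We have $\Psi=y_1y_2-\cR P$ for a smooth real function $P$ on $(\R/2\pi\mathbb Z)\times\R$ such that
$$
|\partial_\theta^i\partial_s^lP|\le C_{il}\br s^{2-l}\quad(i,l\ge0),\qquad
\limsup_{|s|\to\infty}\,\sup_\theta\frac{|P(\theta,s)|}{s^2}\le\frac{C_0}{\sqrt\tau}.
$$
The constants $C_{il}$ may depend on $\tau$, but $C_0$ does not.
\end{prop}

\begin{proof}
By Lemma~\ref{profile}(3), $\psi=\sum_{j\ne0}\psi_j(Y)e^{ijX}$. Put $z_j=2+ij\tau$. Then $\Theta=\sum_{j\ne0}|y|^{z_j}b_j(\arg y)$, where
$$
b_j(\theta)=\tau^{-1}(\cos\theta)^{z_j}\psi_j(\tau\tan\theta)\quad\text{for }|\theta|<\pi/2,
$$
and $b_j=0$ on the rest of the circle. The function $b_j$ is supported where $|\tan\theta|\le C/\tau$, and $|b_j^{(l)}|\le C_{lM}\tau^{l-1}|j|^{-M}$ for all $l,M$, uniformly in $\tau$. So its Fourier coefficients satisfy
$$
|b_{jm}|\le C_M\,\tau^{-2}|j|^{-M}(1+|m|/\tau)^{-M}.
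$$
Together with \eqref{kappa}, this gives
$$
\sum_{j\ne0}\sum_m\frac{|b_{jm}|}{|\kappa_m(z_j)|}\le C\tau^{-2}\,\tau^{-5/2}\,\tau^4=C_0\tau^{-1/2}.
$$
Define
$$
P_\infty(\theta,s)=-\operatorname{Re}\sum_{j\ne0}\sum_m\frac{b_{jm}}{\kappa_m(z_j)}\,e^{im\theta}s_+^{z_j}.
$$
Then $|P_\infty|\le C_0\tau^{-1/2}s^2$, and $\cR P_\infty=-\Theta$ by \eqref{cauchy}. The coefficients decay rapidly, so $|\partial_\theta^i\partial_s^lP_\infty|\le C_{il}|s|^{2-l}$ for $s\ne0$.

It remains to smooth $P_\infty$ and to pass from $\Psi_\infty$ to $\Psi$. Let $\varrho_2$ be a real radial Schwartz function on $\R^2$ whose Fourier transform is $1$ near $0$, and let $\varrho_1(s)=\int\varrho_2(s,s')\,ds'$. Then $\cR(\varrho_1*P_\infty)=-\varrho_2*\Theta$, the first convolution being in $s$. Both kernels have integral $1$ and vanishing moments of all positive orders, and $|D^l\Theta|\le C_l|y|^{2-l}$ by \eqref{similar}. Taylor's formula thus shows that $\varrho_1*P_\infty-P_\infty$ and $\varrho_2*\Theta-\Theta$ decay rapidly at infinity with all their derivatives.

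Hence $\Xi=\Psi-y_1y_2-\varrho_2*\Theta$ is a Schwartz function. Fourier inversion in polar coordinates gives $\Xi=\cR P_0$, where
$$
P_0(\theta,s)=\frac1{4\pi^2}\operatorname{Re}\int_0^\infty\widehat\Xi(\xi e_\theta)\,e^{i\xi s}\,\xi\,d\xi .
$$
Integration by parts gives $\partial_\theta^i\partial_s^lP_0=O(\br s^{-2-l})$. We take $P=\varrho_1*P_\infty-P_0$.
\end{proof}

\section{Nonexistence in the Higher Gaps}

We prove Theorem~\ref{main}(ii). Near a double eigenvalue, the Lyapunov-Schmidt method reduces $(\mathcal P)$ to a function of two variables, which we can make close to $\Psi$. Closeness alone does not exclude critical points. We shall therefore correct the nonlinearity so that \eqref{E2} holds exactly.

\subsection*{The domains}
Consider the box
$$
Q=(-A,A)\times(-1,1)\times(-\tfrac12,\tfrac12)^{N-2},\qquad3A^2=k^2-1 .
$$
Its eigenvalues satisfy $\lambda_{k-1}<\lambda_k=\lambda_{k+1}<\lambda_{k+2}$. The double eigenvalue has the eigenfunctions
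$$
\sin\frac{k\pi(x_1+A)}{2A}\cos\frac{\pi x_2}2\prod_{i\ge3}\cos\pi x_i,\qquad
\cos\frac{\pi x_1}{2A}\sin\pi x_2\prod_{i\ge3}\cos\pi x_i .
$$
Both vanish at the interior point $x^0=(-A+2A/k,0,\dots,0)$, where their gradients are nonzero multiples of the first two basis vectors.

Decreasing $A$ slightly splits the double eigenvalue. By domain monotonicity and scaling, the splitting persists in sufficiently close smooth convex inner approximations of the new box. We thus obtain smooth convex domains $\Omega_n$ with $(1-o(1))Q\subset\Omega_n\subset Q$, whose eigenvalues converge to those of $Q$, and such that
$$
0<\eps_n:=\tfrac12\big(\lambda_{k+1}(\Omega_n)-\lambda_k(\Omega_n)\big)\to0 .
$$
Let $\lambda^{(n)}$ be the midpoint of this gap. With $\varphi_k,\varphi_{k+1}$ the $L^2$-normalized eigenfunctions of $\Omega_n$, put
$$
\phi_n=2^{-1/2}(\varphi_{k+1}+\varphi_k,\ \varphi_{k+1}-\varphi_k)\colon\Omega_n\to\R^2 .
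$$
If $Jy=(y_2,y_1)$, then
\begin{equation}\label{J}
(-\Delta-\lambda^{(n)})(y\cdot\phi_n)=\eps_n\,Jy\cdot\phi_n .
\end{equation}
Along a subsequence, $\phi_n$ converges in $L^2$ and in $C^\infty_{\rm loc}(Q)$ to an orthonormal basis $\phi=(\phi^1,\phi^2)$ of the double eigenspace of $Q$. Thus $\phi(x^0)=0$, and $(\phi,x_3,\dots,x_N)$ is a chart near a closed ball $K\subset Q$ centered at $x^0$.

From now on, $n$ is large, integrals in $x$ are over $K$, and $o(\cdot)$ refers to $n\to\infty$, uniformly in the other variables.

\subsection*{The main part of the nonlinearity}
Using the chart, choose a smooth weight $\eta$, compactly supported in $\operatorname{int}K\setminus\phi^{-1}(0)$, such that $x\mapsto\arg\phi(x)$ carries $\eta\,dx$ to $d\theta$. This choice does not involve $\tau$. Put
$$
\Pi(x,s)=\eta(x)\,P\big(\arg\phi(x),s/|\phi(x)|\big),\qquad p=\partial_s\Pi .
$$
By Proposition~\ref{waves},
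\begin{equation}\label{p}
\Psi(y)=y_1y_2-\int\Pi(x,y\cdot\phi)\,dx,\qquad|D_x^i\partial_s^lp|\le C_{il}\br s^{1-l},
\end{equation}
and we can fix $\tau$, once and for all, so that
\begin{equation}\label{small}
\limsup_{|s|\to\infty}\,\sup_x|\Pi(x,s)|/s^2\le\delta/2 .
\end{equation}
Write $\|u\|_*=\|u\|_{C^1(K)}+\|u\|_{H^2(\operatorname{int}K)}$. The next lemma deals with the nodal set of $y\cdot\phi$, near which $p_{ss}(x,y\cdot\phi)$ is not small. Since the sequence $(y_n)$ is arbitrary, it yields estimates which are uniform in $y$.

\begin{lem}\label{nodal}
Let $y_n\in\R^2$, $\tilde u_n=y_n\cdot\phi$ and $\|u_n-\tilde u_n\|_*=o(\br{y_n})$. Then $p_s(\cdot,u_n)-p_s(\cdot,\tilde u_n)\to0$ in $L^2(K)$. If moreover $W_n$ and $\widetilde W_n$ are bounded in $C^1(K)$ and $W_n-\widetilde W_n\to0$ in $C^1(K)$, then
$$
\int p_{ss}(x,u_n)W_n\,dx-\int p_{ss}(x,\tilde u_n)\widetilde W_n\,dx=o(1/\br{y_n}).
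$$
\end{lem}

\begin{proof}
The case of bounded $(y_n)$ is clear. By passing to subsequences, we may assume that $|y_n|\to\infty$ and $y_n/|y_n|\to e$. Then $v_n=u_n/|y_n|$ and $\tilde u_n/|y_n|$ converge in $\|\cdot\|_*$ to $v=e\cdot\phi$, whose gradient does not vanish on $K$. In particular, $u_n/\tilde u_n\to1$ a.e. The functions $p_s$ and $\nabla_xp_s$ are bounded, and their $s$-derivatives are $O(1/|s|)$. So, for each of them, the difference of the values at $u_n$ and $\tilde u_n$ tends to $0$ a.e., hence in $L^2$.

Put $Z_n=W_n\nabla v/(\nabla v\cdot\nabla v_n)$, so that $Z_n\cdot\nabla u_n=|y_n|W_n$. Since $p$ vanishes near $\partial K$, integration by parts gives
$$
|y_n|\int p_{ss}(x,u_n)W_n=-\int\big[p_s(x,u_n)\operatorname{div}Z_n+(\nabla_xp_s)(x,u_n)\cdot Z_n\big].
$$
The same identity holds for $\tilde u_n$, $\widetilde W_n$ and the corresponding field $\widetilde Z_n$. The two fields are bounded in $H^1$, and their difference tends to $0$ in $H^1$. Subtracting the identities proves the lemma.
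\end{proof}

\subsection*{The reduced Hessian}
Let $G_n$ be the inverse of $-\Delta-\lambda^{(n)}$ on the orthogonal complement of $\varphi_k,\varphi_{k+1}$ in $L^2(\Omega_n)$, and let it be $0$ on their span. These operators are symmetric and uniformly bounded. We apply them to functions on $K$ extended by $0$. Interior elliptic estimates give
\begin{equation}\label{Gn}
\|G_ng\|_*\le C\|g\|_{C(K)} .
\end{equation}
For $m$ in a bounded subset of $C(K)$, let $w_n(m)\in C(K)^2$ be the solution of $w=\phi_n+\eps_nG_n(mw)$. Put
$$
\cH_n(m)=\int m\,\phi_n\otimes w_n(m),\qquad\cH(m)=\int m\,\phi\otimes\phi .
$$
The Neumann series shows that $\cH_n(m)$ is a symmetric matrix. With \eqref{Gn}, it also shows that, uniformly on bounded sets, the derivatives of $m\mapsto w_n(m)$ are bounded and
\begin{equation}\label{conv}
\|w_n(m)-\phi\|_*\to0,\qquad\cH_n\to\cH\ \text{ with all derivatives.}
\end{equation}
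We also have
\begin{equation}\label{DH}
D\cH_n(m)\,m'=\int m'\,w_n(m)\otimes w_n(m).
\end{equation}
Indeed, the variation of $w$ satisfies $w'=\eps_nG_n(m'w+mw')$. Substitute $\phi_n=w-\eps_nG_n(mw)$ in $\int\phi_n\otimes(m'w+mw')$ and use the symmetry of $G_n$.

\subsection*{The correction}
Choose an open ball $O$ whose closure lies in $\operatorname{int}K\cap\{\phi^1>2|\phi^2|\}$. For some $c_0>0$,
\begin{equation}\label{cone}
y\cdot\phi(x)\ge c_0|y|\qquad(x\in O,\ y\in\Sigma).
\end{equation}
The functions $(\phi^1)^2$, $\phi^1\phi^2$, $(\phi^2)^2$ are linearly independent on $O$. So there is a linear map $B\mapsto g_B\in C_c^\infty(O)$, defined on symmetric $2\times2$ matrices, such that $\cH(g_B)=B$.

For $r\ge1/2$ and $u\in C(K)$, consider the equation in $B$
\begin{equation}\label{B}
\cH_n\big(p_s(\cdot,u)+g_B\big)=\cH\big(p_s(\cdot,\gamma(r)\cdot\phi)\big).
\end{equation}
By \eqref{p}, its right side is $J-D^2\Psi(\gamma(r))$. It can be rewritten as
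\begin{equation}\label{B2}
B=\cH\big(p_s(\cdot,\gamma(r)\cdot\phi)-p_s(\cdot,u)\big)-(\cH_n-\cH)\big(p_s(\cdot,u)+g_B\big).
\end{equation}
The first term on the right is bounded by a constant $C_1$ independent of $r$ and $u$. By \eqref{conv} and the contraction principle, there is a unique solution $B_n(r,u)$ with $|B_n|<C_1+1$. It is smooth in $(r,u)$. Its first and second derivatives are bounded independently of $n$, because $p_{ss}$, $p_{sss}$, $\gamma'$ and $\gamma''$ are bounded.

Let $U_n(r)$, $r\ge1/2$, solve the differential equation in $C(K)$
\begin{equation}\label{ode}
\dot U=\gamma'(r)\cdot w_n\big(p_s(\cdot,U)+\chi(r)\,g_{B_n(r,U)}\big),
\end{equation}
where $U_n(1/2)$ is the unique solution of $u=\gamma(1/2)\cdot\phi_n+\eps_nG_np(\cdot,u)$. The right side of \eqref{ode} is smooth and bounded, with bounded first derivatives. So $U_n$ exists for all $r\ge1/2$, and $\dot U_n,\ddot U_n$ are bounded independently of $n$. By \eqref{Gn} and \eqref{conv},
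\begin{equation}\label{Un}
\|\dot U_n-\gamma'\cdot\phi\|_*=o(1),\qquad\|U_n-\gamma\cdot\phi\|_*=o(r).
\end{equation}

\begin{Claim}\label{beta}
The function $\beta_n(r)=B_n(r,U_n(r))$ satisfies $\beta_n=o(1)$, $\dot\beta_n=o(1/r)$ and $\ddot\beta_n=O(1)$.
\end{Claim}

The first estimate follows from \eqref{B2}, \eqref{Un} and the first part of Lemma~\ref{nodal}. The third follows from the chain rule. For the second, differentiate \eqref{B} along $U_n$ and use \eqref{DH}. With $w=w_n(p_s(\cdot,U_n)+g_{\beta_n})$, we get
$$
\int g_{\dot\beta_n}w\otimes w=\int p_{ss}(x,\gamma\cdot\phi)(\gamma'\cdot\phi)\,\phi\otimes\phi-\int p_{ss}(x,U_n)\dot U_n\,w\otimes w .
$$
The right side is $o(1/r)$ by Lemma~\ref{nodal}. The left side is $\dot\beta_n+o(1)|\dot\beta_n|$. This proves Claim~\ref{beta}.

By \eqref{cone} and \eqref{Un}, $\dot U_n\ge c_0/2$ on $O$. We can therefore define $q_n(x,s)$ by
\begin{equation}\label{q}
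q_n(x,U_n(r,x))=\int_{1/2}^r\chi(r')\,g_{\beta_n(r')}(x)\,\dot U_n(r',x)\,dr'\qquad(x\in O),
\end{equation}
with $q_n=0$ if $x\notin O$ or $s\le U_n(1/2,x)$. Then
\begin{equation}\label{qs}
\partial_sq_n(\cdot,U_n(r))=\chi(r)\,g_{\beta_n(r)} .
\end{equation}
Differentiate \eqref{qs} twice in $r$. Since $|U_n|\le Cr$, Claim~\ref{beta} gives
\begin{equation}\label{qest}
q_n=o(\br s),\quad\partial_sq_n=o(1),\quad\partial_s^2q_n=o(1/\br s),\quad\partial_s^3q_n=O(1).
\end{equation}
Put $p_n=p+q_n$. We have
\begin{equation}\label{fixU}
U_n(r)=\gamma(r)\cdot\phi_n+\eps_nG_np_n(\cdot,U_n(r)).
\end{equation}
Indeed, this holds at $r=1/2$, and both sides have the same derivative by \eqref{ode} and \eqref{qs}.

The function $q_n$ is smooth in $(x,s)$. To see this, suppose that $r\mapsto U_n(r)$ is smooth with values in $C^l(K)$, as it is for $l=0$. By \eqref{q}, so is $r\mapsto p_n(\cdot,U_n(r))$, whose values are supported in a fixed compact subset of $\operatorname{int}K$. By \eqref{fixU} and elliptic regularity, $U_n$ is smooth with values in $C^{l+1}(K)$. Thus $U_n$ is smooth in $(r,x)$. Since the right side of \eqref{q} vanishes for $r\le1$ and for $x$ near $\partial O$, the implicit function theorem gives the smoothness of $q_n$.

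\begin{proof}[Proof of Theorem \ref{main}\textup{(ii)}]
For $y\in\R^2$, the right side of
\begin{equation}\label{LS}
u=y\cdot\phi_n+\eps_nG_np_n(\cdot,u)
\end{equation}
is a contraction both in $L^2(K)$ and in $C(K)$. Let $u_n(y)\in C(K)$ be its fixed point. It is smooth in $y$, and $\nabla_yu_n=w_n(m)$ with $m=\partial_sp_n(\cdot,u_n)$. By \eqref{Gn} and \eqref{conv},
\begin{equation}\label{un}
\|u_n(y)-y\cdot\phi\|_*=o(\br y),\qquad\|\nabla_yu_n-\phi\|_*=o(1).
\end{equation}
The field $Jy-\int p_n(x,u_n(y))\phi_n$ has the symmetric derivative $J-\cH_n(m)$. So it is the gradient of a function $\Psi_n$. By \eqref{DH},
\begin{equation}\label{D3}
D^3\Psi_n=-\int\partial_s^2p_n(x,u_n)\,(\nabla_yu_n)^{\otimes3}.
\end{equation}

By \eqref{fixU}, $u_n(\gamma(r))=U_n(r)$. So \eqref{B} and \eqref{qs} give $D^2\Psi_n=D^2\Psi$ at $\gamma(r)$ for $r\ge2$. Consequently $\nabla\Psi_n-\nabla\Psi$ is a constant vector $c_n$ on this part of the curve, and
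$$
E_n=\Psi_n-\Psi-c_n\cdot y
$$
satisfies \eqref{E2}.

We check \eqref{E1}. As $p$ is Lipschitz in $s$, \eqref{qest} and \eqref{un} give $\nabla\Psi_n-\nabla\Psi=o(\br y)$. In particular $c_n\to0$, and the first condition holds. In \eqref{D3}, the contribution of $p$ is $D^3\Psi+o(1/\br y)$ by Lemma~\ref{nodal}. For $y\in\Sigma$, \eqref{cone} and \eqref{un} give $\br{u_n(y)}\ge C^{-1}\br y$ on $O$. So the contribution of $q_n$ is $o(1/\br y)$ by \eqref{qest}, and the second condition holds. The third follows by differentiating \eqref{D3} and \eqref{p}, since $\partial_s^2p_n$, $\partial_s^3p_n$, $\nabla_yu_n$ and $D_y^2u_n$ are uniformly bounded. By Proposition~\ref{stable}, the equation $\nabla\Psi_n(y)=c_n$ has no solution for large $n$.

Now take $\Omega=\Omega_n$ and
$$
f(x,s)=\lambda^{(n)}s+\eps_n\big(p_n(x,s)+c_n\cdot\phi_n(x)\big).
$$
This function is smooth on $\overline\Omega\times\R$. We have $\partial_sf-\lambda^{(n)}=O(\eps_n)$, while $\lambda^{(n)}\to\lambda_k(Q)>0$. By \eqref{small} and \eqref{qest},
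$$
\limsup_{|s|\to\infty}\,\sup_x\big|2F(x,s)/s^2-\lambda^{(n)}\big|\le2\eps_n\big(\delta/2+o(1)\big),
$$
and $2\eps_n$ is the length of the gap. So both inequalities of the theorem hold for large $n$.

Suppose that $u$ solves $(\mathcal P)$, and put $y=\int_\Omega u\phi_n$. Applying $G_n$ to the equation gives \eqref{LS}, so $u=u_n(y)$ on $K$. Testing the equation with $\phi_n$ and using \eqref{J} gives
$$
Jy=\int p_n(x,u_n(y))\,\phi_n+c_n .
$$
This says that $\nabla\Psi_n(y)=c_n$, which is impossible.
\end{proof}

\begin{rk}
The counterexamples use a narrow gap and a nonlinearity which depends on $x$. They leave open, for $N,k\ge2$, what happens in a prescribed domain such as the ball, and what happens for nonlinearities of the special form $g(s)+h(x)$.
\end{rk}

\end{document}
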